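# Computing the Global Solution of Co-sparse Unit-Rank Estimation at Most Penalty Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Co-sparse unit-rank estimation (CURE) fits a rank-one matrix by least squares with an entrywise $\ell_1$ penalty. Its statistical theory starts from the global minimizer, whereas its algorithms reach coordinatewise minima. We ask whether the global minimizer can be computed when the data follow the low-rank model for which CURE was designed. On arbitrary data the task is NP-hard, even if the solver may choose the penalty level. Under the model with orthogonal design, we show that an exact global minimizer can be found in polynomial time at all but an arbitrarily small fraction of penalty levels. The signal need only have bounded rank: no sparsity, minimum strength or singular value gap is assumed. For correlated designs and noise, and for every layer of sequential or parallel deflation, sparse global minimizers can be computed to inverse-polynomial accuracy in quasi-polynomial time, outside a set of penalty levels of vanishing measure. The proofs use the convexity of the optimal value in the penalty level to control the support of the solution.

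## 1 Introduction

Sparse low-rank factorization is a standard way to describe how a few groups of predictors act on a few groups of responses. Many procedures build the factorization from regularized rank-one fits (Witten et al., 2009; Lee et al., 2010; Mishra et al., 2017). Chen et al. (2020) organized this approach around one subproblem, CURE, in which a single multiplicative penalty makes both factors sparse. They bounded the errors of sequential and parallel deflation when each subproblem is solved globally, and transferred the bounds to sparse local optimizers with small residual correlations. Their stagewise algorithm, like alternating convex search, targets coordinatewise minima. This leaves open whether the global solution can be computed on data from the model.

The available results on global optimization do not settle the matter. Cardinality-constrained sparse PCA is solvable in polynomial time when the input has fixed rank (Asteris et al., 2014; Del Pia, 2023), but noisy data have full rank. Truncating the spectrum gives an approximation that deteriorates with the size of the discarded part (Papailiopoulos et al., 2013). Convex relaxations can be exact when a planted component is strong (Amini and Wainwright, 2009; Doan and Vavasis, 2013), and can fail when it is weak (Krauthgamer et al., 2015). The near-optimal estimators of Yang et al. (2016) and Ma et al. (2020) also need a strong signal, and they do not solve CURE. There is even reason to expect a negative answer. An exact solver for the cardinality-constrained problem would detect weak planted submatrices, which is hard under the planted clique hypothesis (Ma and Wu, 2015).

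We show that the answer for CURE is positive at most penalty levels, whatever the strength of the signal. To our knowledge, this is the first guarantee of exact polynomial-time optimization for a sparse singular value decomposition of noisy data that assumes only a bound on the rank of the signal. The reason is particular to the multiplicative penalty. The slope of the optimal value in the penalty level is, up to sign, the product of the $\ell_1$ norms of the two factors. Convexity limits how fast this slope can change. At most penalty levels, it follows that either one factor has a very small support, or the noise on the support is small compared with the fitted singular value.

We combine this observation with several known devices:

- Maurey's sampling argument (Pisier, 1981) and exhaustive sampling (Arora et al., 1999);
- barycentric spanners (Awerbuch and Kleinberg, 2008);
- hard thresholding at an enlarged sparsity level (Jain et al., 2014);
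- noise bounds with sorted logarithmic weights, in the spirit of Bellec et al. (2018).

Using monotonicity to discard a few parameter values recalls the argument of Struwe (1988). Our rounding step is an isolation argument of the kind used by Beier and Vöcking (2006).

Section 2 sets up the problem and states the results. Section 3 describes the algorithm, and Section 4 discusses its limitations. The proofs are in the Supplementary Materials.

## 2 A Framework for Global Solvability

For matrices, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms and $\|\cdot\|$ is the operator norm. For vectors, $\|\cdot\|$ is the Euclidean norm. Absolute values and positive parts act entrywise, and $Z_{IJ}$ is the submatrix with rows $I$ and columns $J$. Running times count real arithmetic operations, with a singular value decomposition treated as a step of polynomial cost.

### 2.1 Co-sparse Unit-Rank Estimation

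Let $Y=XC^*+E$, where $C^*$ is $p\times q$ and the columns of the $n\times p$ design $X$ have norm $\sqrt n$. CURE minimizes $(2n)^{-1}\|Y-XC\|_F^2+\lambda\|C\|_1$ over matrices of rank at most one. Given a noise level $\sigma$, we measure both $C$ and $\lambda$ in units of $\sigma/\sqrt n$. The problem becomes

$$
\min_{\operatorname{rank}(C)\le1}\;Q_\lambda(C)=\tfrac12\operatorname{tr}(C^{\top}\Gamma C)-\langle Z,C\rangle+\lambda\|C\|_1, \tag{1}
$$

where

$$
\Gamma=\frac{X^\top X}{n},\qquad Z=M+W,\qquad M=\frac{\sqrt n}{\sigma}\Gamma C^*,\qquad W=\frac{X^\top E}{\sigma\sqrt n}.
$$

Put $N=p+q$, $L=\sqrt{\log N}$ and $\bar N=N+\|Z\|_\infty$. In these units, the first-layer penalty of Chen et al. (2020) is of order $L$. A step of sequential or parallel pursuit replaces $Y$ by $Y-X\widetilde C$ for a data-dependent low-rank matrix $\widetilde C$. This replaces $C^*$ by $C^*-\widetilde C$ in $M$.

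### 2.2 When Can CURE Be Solved Globally?

#### 2.2.1 Technical Conditions

**Condition 2.1.** The rows of $E$ are independent $N(0,\Sigma)$ vectors with $\|\Sigma\|\le\sigma^2$.

**Condition 2.2.** For some $\phi\ge1$ and $s\le\infty$, we have $\phi^{-1}\|x\|^2\le x^\top\Gamma x\le\phi\|x\|^2$ whenever $x$ has at most $s$ nonzero entries.

The second condition is the usual sparse eigenvalue condition. When $\Gamma=\mathrm{Id}$, which includes the sparse factorization of an observed matrix, it holds with $\phi=1$ and $s=\infty$.

#### 2.2.2 Main Results

**Theorem 2.1 (Exact solution in polynomial time).** *Let $r\ge1$ and $\delta\in(0,1)$. There are constants $\kappa,N_0$, depending only on $(r,\delta)$, and a deterministic algorithm with running time $\bar N^{\kappa}$, with the following property. Suppose that $\Gamma=\mathrm{Id}$, that Condition 2.1 holds with $\Sigma=\sigma^2\mathrm{Id}$, that $\operatorname{rank}(C^*)\le r$, and that $N\ge N_0$. Then, with probability at least $1-1/N$, for every $\Lambda\ge L$ the algorithm returns an exact global minimizer of (1) at all $\lambda\in(0,\Lambda]$ outside a set of Lebesgue measure at most $\delta\Lambda$.*

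Thus a penalty level drawn uniformly from $(0,\Lambda]$ is solved exactly with probability at least $1-\delta-1/N$. The theorem covers pure noise, undetectable signals, dense factors and tied singular values. The optimal support may have polynomial size, and $\|W\|$ may exceed the fitted singular value by a polynomial factor.

The next result uses quasi-polynomial time. In exchange, it covers the full regression model and has a much smaller exceptional set.

**Theorem 2.2 (General designs and deflation).** *Suppose Conditions 2.1 and 2.2 hold, and let $r\ge1$. There are $\kappa,N_0$, depending only on $(r,\phi)$, such that for $N\ge N_0$ the following holds with probability at least $1-1/N$, simultaneously for all $\widetilde C$ with $\operatorname{rank}(C^*-\widetilde C)\le r$ and all $\delta\in[1/N,1]$.*

*Consider (1) with response $Y-X\widetilde C$, and let $\lambda>0$ lie outside an exceptional set of total measure at most $\delta$. Suppose a global minimizer $\widehat C$ has at most $s/(54\phi^4)$ nonzero rows. Then, for any $\varepsilon\in(0,1)$, Algorithm 1 takes time*

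$$
(\bar N/\varepsilon)^{\kappa\delta^{-2}\log^3N}
$$

*and returns a matrix of rank at most one with objective at most $Q_\lambda(\widehat C)+\varepsilon$. One of its candidates lies within Frobenius distance $\varepsilon$ of $\widehat C$.*

Because the statement is uniform in $\widetilde C$, it applies to every layer of both pursuits, however the other layers were obtained. Taking $\delta=1/\log N$ makes the exceptional measure vanish. The restriction on $\widehat C$ is void when $\Gamma$ is well conditioned. For $p>n$, it is a sparsity assumption on the global minimizer of the type made in Theorem 2.3 of Chen et al. (2020).

Discarding penalty levels does not make CURE easy by itself. We record this for comparison; see Tao et al. (2024) for related hardness results on the ratio of the $\ell_1$ and $\ell_2$ norms.

**Proposition 2.3.** *Let $\Gamma=\mathrm{Id}$ and $p=q$. Given a rational $Z$ with $\|Z\|_\infty\le p^6$, it is NP-hard to find a matrix within Frobenius distance one of a global minimizer of (1), even if the solver may choose $\lambda\in(0,p]$.*

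## 3 Global Optimization through Screening

### 3.1 The Screening Procedure

Write $\|x\|_\Gamma^2=x^\top\Gamma x$, and define

$$
F(\lambda)=\max\{u^\top Zv-\lambda\|u\|_1\|v\|_1:\ \|u\|_\Gamma\le1,\ \|v\|\le1\}.
$$

Optimizing the scale in (1) gives $\min Q_\lambda=-F(\lambda)^2/2$. If $\lambda\ge\|Z\|_\infty$, zero is optimal. Otherwise $F=F(\lambda)>0$, and each global minimizer has the form $\widehat C=Fuv^\top$ with $\|u\|_\Gamma=\|v\|=1$. For such a minimizer, put

$$
a=\|u\|_1,\quad b=\|v\|_1,\quad \mu=u/a,\quad \nu=v/b,\quad S=\operatorname{supp}u,\quad T=\operatorname{supp}v .
$$

The columns and rows within $t$ of being active are

$$
T(t)=\{j:|Z^\top\mu|_j>\lambda-t\},\qquad S(t)=\{i:|Z\nu|_i>\lambda-t\}.
$$

The procedure has an integer parameter $k\ge r$ and an accuracy $\varepsilon$. Below, $c$ denotes a sufficiently large constant depending only on $(r,\phi)$.

**(I) Screening.** A vector orders its indices by decreasing absolute value, with ties broken by index. If $\rho(i)$ is the position of $i$, call $\{\log_+(\rho(i)/L^2)\}^{1/2}$ the *weight* of $i$. Weights never exceed $L$.

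A *row seed* is a vector $w_0+z\in\mathbb R^p$ such that:

- $z$ has at most $r$ nonzero entries;
- $\|w_0\|_1=1$, and $mw_0$ is integral for some positive integer $m\le kL^2$;
- for some $y$ with at most $k$ nonzero entries, the squared weights induced by $Zy$ sum to at most $kL^2$ over $\operatorname{supp}w_0$.

Let $\mathcal T_k$ consist of all sets differing in at most $k$ elements from $\{j:|Z^\top w|_j>\tau\}$, for a row seed $w$ and a real $\tau$. Define $\mathcal S_k$ in the same way from $Z^\top$. Each family contains the full index set and all sets of size at most $k$.

A *window* is a triple $(I,J,\Pi)$ with $I\in\mathcal S_k$ and $J\in\mathcal T_k$. Here $\Pi$ is the orthogonal projector onto the span of either the top $r$ right singular vectors of $Z_{IJ}$, or at most $k$ of its rows. Put $R=Z_{IJ}(\mathrm{Id}-\Pi)$.

**(II) Low-dimensional search.** Let $\mathsf S(x,\tau)$ denote soft thresholding, and let $\mathsf H_{s'}$ keep the $s'$ entries of largest magnitude. For $\theta=(d,a',b',\theta_1,\theta_2)$ with $\theta_1,\theta_2$ in the range of $\Pi$, define

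$$
v_\theta(x)=d^{-1}\mathsf S(\theta_2+R^\top x,\lambda a'),
$$

$$
\Phi_\theta(x)=\mathsf S\Big(x-\frac1\phi\Big[\Gamma_{II}x-\frac{Z_{IJ}\theta_1+Rv_\theta(x)}{d}\Big],\ \frac{\lambda b'}{\phi d}\Big).
$$

Let $\theta$ range over a grid of mesh $(\varepsilon/\bar N)^c$, with coordinates bounded by $\bar N^c$, $d\ge N^{-2}$ and $a',b'\ge0$. For each $\theta$ and each $s'\le|I|$, iterate $x\leftarrow\mathsf H_{s'}\Phi_\theta(x)$ from zero for $\lceil c\log(\bar N/\varepsilon)\rceil$ steps. Record $d\,x\,v_\theta(x)^\top$, padded with zeros, as a candidate.

**(III) Rounding.** Delete the entries of a candidate that have magnitude at most $\varepsilon$, and let $G$ be the remaining sign matrix. On the nonzero rows and columns of $G$, compute a best rank-one approximation of $Z-\lambda G$. Record it as a further candidate.

> **Algorithm 1.** List all windows by (I). Apply (II) and (III) to each. Among zero and all candidates, return the one with the smallest value of $Q_\lambda$.

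### 3.2 Computational Complexity and Correctness

Call a window *good* for $\widehat C$ if $S\subset I$, $T\subset J$, and every submatrix formed by at most $54\phi^4|S|$ rows of $R$ has squared norm at most $F^2/(2\phi)$.

**Lemma 3.1.** *Algorithm 1 takes time $(\bar N/\varepsilon)^{O(k)}$. Suppose that Condition 2.2 holds, $54\phi^4|S|\le s$, $F\ge N^{-2}$, and a good window exists. Then some candidate $C'$ of step (II) satisfies $\|C'-\widehat C\|_F\le\varepsilon$ and $Q_\lambda(C')\le Q_\lambda(\widehat C)+\varepsilon$.*

The existence of good windows is a property of the solution path. Its simplest form holds for arbitrary data.

**Lemma 3.2.** *Suppose Condition 2.2 holds, and let $t>0$. For $\lambda$ outside a set of measure at most $ct\log N$, every nonzero global minimizer with $|S|\le s$ satisfies*

$$
F\ge t,\qquad |S|\,|T(2t)|\le cF^2/t^2 .
$$

The lemma bounds the area of the support. The noise on a submatrix is instead governed by its side lengths, being of order at most $L(\sqrt{|S|}+\sqrt{|T|})$. So either one side is short enough to enumerate, or the noise is small compared with $F$. This leads to Theorem 2.2.

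For Theorem 2.1 the logarithmic factors must be removed. The additional fact we use is that every soft-thresholded row or column of $Z$ competes with the optimum. Noise makes these competitors strong whenever many signal entries lie near $\lambda$. This limits the number of indices from which the optimum can select its support.

## 4 Discussion

Under the low-rank model, the global solution of CURE is computable at most penalty levels. This does not conflict with planted clique hardness, because we make no claim that the global minimizer detects a weak signal.

The results are about complexity. The exponent $\kappa$ is large, we do not propose Algorithm 1 for practical use, and it does not certify that a given $\lambda$ is non-exceptional. We do not know whether the exceptional set can be removed, or whether Theorem 2.2 holds in polynomial time. It would also be useful to know whether stagewise learning with a polynomial number of restarts attains the same guarantee.

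# Supplementary Materials

Constants $c,c_0,c_1\ge1$ depend only on $(r,\phi)$, and $c$ may change from line to line. Throughout, $N$ is sufficiently large and $\operatorname{rank}(M)\le r$.

The function $F$ is convex and nonincreasing. When $\Gamma=\mathrm{Id}$ we use its definition for all real $\lambda$. Let $F'$ be its right derivative. We discard the countably many points at which $F$ is not differentiable. At every other point with $F>0$, each global minimizer has $ab=-F'(\lambda)$. Since $\Gamma$ has unit diagonal, $a,b\ge1$. Hence $|F'|\ge1$ wherever $F>0$, and $\{0<F\le x\}$ has measure at most $x$.

Maximizing over $v$ with $u$ fixed gives

$$
F|v|=a(|Z^\top\mu|-\lambda)_+,\qquad F(\lambda')\ge a\big\|(|Z^\top\mu|-\lambda')_+\big\|\quad\text{for all }\lambda'. \tag{2}
$$

In particular, $T=T(0)$. When $\Gamma=\mathrm{Id}$, the same holds with rows and columns exchanged.

## A Preliminary lemmas

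### A.1 Lemma A.1 and its proof

**Lemma A.1.** *Let $t>0$, with $\lambda>3t$ unless $\Gamma=\mathrm{Id}$. Then*

$$t^2a^2|T(2t)|\le F(\lambda-3t)^2-F^2 .$$

*Under Condition 2.2, if $|S|\le s$, then also $t^2b^2|S|\le\phi\{F(\lambda-t)^2-F^2\}$.*

*Proof.* Passing from $\lambda$ to $\lambda-3t$ in (2) increases every positive part indexed by $T(2t)$ by at least $t$. Its square therefore increases by at least $t^2$. This proves the first claim.

Optimality in $u$ gives $(Zv)_S-\lambda b\operatorname{sgn}(u_S)=F(\Gamma u)_S$. With $x=Fu+(tb/\phi)\operatorname{sgn}(u)$, it follows that

$$
\tfrac12F(\lambda-t)^2\ge-Q_{\lambda-t}(xv^\top)=\tfrac12F^2-\tfrac12\|x-Fu\|_\Gamma^2+tb\|x\|_1\ge\tfrac12F^2+\frac{t^2b^2|S|}{2\phi}.\qquad\square
$$

### A.2 Lemma A.2 and its proof

Any collection of rows of $M$ has a *spanner*: at most $r$ of its members that represent every member with coefficients in $[-1,1]$. To find one, take a basis of maximal volume and apply Cramer's rule.

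**Lemma A.2.** *Let $\|\mu\|_1=1$ and let $m\ge1$ be an integer. There are $w_0$ and $z$ such that $mw_0$ is integral, $\|w_0\|_1=1$, $\operatorname{supp}w_0\subset\operatorname{supp}\mu$, $z$ has at most $r$ nonzero entries, and*

$$
M^\top(w_0+z)=M^\top\mu,\qquad \|w_0-\mu\|_\Gamma+\|z\|_1\le(r+1)/\sqrt m .
$$

*Proof.* Let $w_0$ be the average of $m$ independent vectors, each equal to $\operatorname{sgn}(\mu_i)e_i$ with probability $|\mu_i|$. Then $\mathbb E\|w_0-\mu\|_\Gamma^2\le1/m$. Write $M_{i\cdot}=\sum_l\alpha_{il}M_{l\cdot}$, with $l$ running over a spanner, and set $z_l=\sum_i\alpha_{il}(\mu-w_0)_i$. The required identity holds, and $\mathbb Ez_l^2\le1/m$. The bound therefore holds in expectation, and so for some realization. $\square$

We will use the following consequence of step (I):

$$
\begin{gathered}\text{if a row seed } w \text{ has } |Z^\top(w-\mu)|_j\le t \text{ for all but } k \text{ indices } j,\\ \text{then } T\subset J\subset T(2t) \text{ for some } J\in\mathcal T_k .\end{gathered}\tag{3}
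$$

To see this, take $\tau=\lambda-t$ and correct the exceptional indices. For the seeds of Lemma A.2, $Z^\top(w-\mu)=W^\top(w-\mu)$.

### A.3 Lemma A.3 and its proof

We use Chevet's inequality (Vershynin, 2018, Theorem 8.7.1) together with Gaussian concentration. Let $G$ be a standard Gaussian matrix, and let $\mathcal X,\mathcal Y$ be subsets of unit balls with Gaussian widths $\mathrm w(\mathcal X),\mathrm w(\mathcal Y)$. Then

$$
\mathbb P\Big\{\sup_{x\in\mathcal X,\,y\in\mathcal Y}x^\top Gy>c\,\mathrm w(\mathcal X)+c\,\mathrm w(\mathcal Y)+t\Big\}\le e^{-t^2/2}. \tag{4}
$$

**Lemma A.3.** *Under Condition 2.1, with probability at least $1-N^{-2}$,*

$$
x^\top Wy\le cL\big(\|x\|_1\|y\|+\|x\|_\Gamma\|y\|_1\big)\quad\text{for all }x,y. \tag{5}
$$

*Proof.* Write $x^\top Wy=(Xx/\sqrt n)^\top G(\Sigma^{1/2}y/\sigma)$. The images of $\{\|x\|_\Gamma\le1,\|x\|_1\le l\}$ and $\{\|y\|\le1,\|y\|_1\le l\}$ lie in unit balls and have widths at most $clL$. Apply (4) with $t=3lL$, sum over integers $l\ge1$, and use homogeneity. $\square$

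In particular, $\|W\|_\infty\le cL$ on this event.

## B Proof of Lemma 3.1

*Running time.* A family of $O(N^2)$ affine forms in $l$ variables realizes $N^{O(l)}$ sign patterns. These can be listed in time $N^{O(l)}$ by adding one form at a time and testing feasibility. Hence the orderings induced by $Zy$, for $k$-sparse $y$, can be listed in time $N^{O(k)}$.

Fix one ordering, with weights $\gamma_i$. Since $\sum_ie^{-2\gamma_i^2}\le2L^2$, the number of sets whose squared weights sum to at most $kL^2$ is at most

$$
e^{2kL^2}\prod_i\big(1+e^{-2\gamma_i^2}\big)\le N^{2k+2}.
$$

This family is closed under taking subsets, so depth-first search lists it. Each set is the support of at most $3^{kL^2}$ integer vectors of $\ell_1$ norm at most $kL^2$. For each $w_0$ and each support of $z$, the sets obtained by varying $(z,\tau)$ are again determined by sign patterns. Thus there are $N^{O(k)}$ windows. Each grid in (II) has dimension at most $2k+3$, which gives the stated time.

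*Convergence.* Take a good window, and set $\theta^*=(F,a,b,\Pi v,\Pi Z_{IJ}^\top u)$. The optimality conditions give $v_{\theta^*}(u)=v$ and $\Phi_{\theta^*}(u)=u$. Round $\theta^*$ to a grid point $\theta$ with $d\ge F$. All coordinates of $\theta^*$, as well as $1/F$, $\lambda$ and $\|Z\|$, are bounded by a fixed power of $\bar N$. A fine enough mesh therefore makes

$$\epsilon'=\|\Phi_\theta(u)-u\|+\|v_\theta(u)-v\|+|d-F|$$

smaller than any prescribed power of $\varepsilon/\bar N$.

Take $s'=\min\{|I|,\lceil17\phi^4\rceil|S|\}$. For an iterate $x$, let $U$ be the set kept in the next step. Put $I'=U\cup S\cup\operatorname{supp}x$ and $y=\Phi_\theta(x)_{I'}$. Then $|I'|\le54\phi^4|S|$. Soft thresholding is nonexpansive in each coordinate, so

$$
\|y-u\|\le\Big(1-\frac1{\phi^2}+\frac{\|R_{I'J}\|^2}{\phi d^2}\Big)\|x-u\|+\epsilon'\le\Big(1-\frac1{2\phi^2}\Big)\|x-u\|+\epsilon'.
$$

If $s'=|I|$, nothing is deleted. Otherwise every deleted entry is no larger than any of the at least $s'-|S|$ entries in $U\setminus S$, and hence

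$$
\|y_{S\setminus U}\|^2\le\frac{|S|}{s'-|S|}\|y_{U\setminus S}\|^2\le\frac{\|y-u\|^2}{16\phi^4}.
$$

The next iterate is thus within $(1-1/(4\phi^2))\|x-u\|+2\epsilon'$ of $u$. Finally, $v_\theta$ has a Lipschitz constant polynomial in $\bar N$, and so does $Q_\lambda$ near $\widehat C$. Both claims follow. $\square$

## C Proof for general designs

### C.1 Proof of Lemma 3.2

If $|S|\le s$, then $ab\le N_2:=\sqrt\phi\,N$. We discard three sets of penalty levels.

1. The set where $\lambda\le3t$ or $0<F<t$. It has measure at most $4t$.
2. The set where $t\le F<t|F'|\le tN_2$. There $\log F$ lies in an interval of length $\log N_2$ and decreases at rate at least $1/t$. Its measure is at most $t\log N_2$.
3. The set of $\lambda>3t$ where $\chi(\lambda-3t)-\chi(\lambda)>\log2$, with $\chi=\log_+\min\{|F'|,4N_2\}$. Since $\chi$ is nonincreasing, this difference is nonnegative and has integral at most $3t\log(4N_2)$. The set has measure at most $ct\log N$.

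At the remaining levels, $F\ge tab$ and $|F'(\lambda-3t)|\le2ab$. Convexity gives $F(\lambda-3t)\le F+6tab\le7F$, so $F(\lambda-3t)^2-F^2\le48tabF$. Multiplying the two bounds of Lemma A.1 gives $|S||T(2t)|\le48^2\phi F^2/t^2$. $\square$

### C.2 Proof of Theorem 2.2

Work on the event (5), which does not involve $\widetilde C$. Apply Lemma 3.2 with $t=\delta/(c\log N)$, and set $k=\lceil c_0L^2/t^2\rceil$ with $c_0$ large. The case $F=0$ is trivial. Otherwise $F\ge t\ge N^{-2}$, and by Lemma 3.1 it suffices to exhibit a good window.

If $|S|\le k$ or $|T|\le k$, use that set on one side and all indices on the other. The submatrix has rank at most $k$, so some window has $R=0$.

Suppose now that $|S|,|T|>k$. Lemma A.2 with $m=k$ gives a row seed $w$, because weights are at most $L$. Let $J_0$ be the set where $|W^\top(w-\mu)|_j>t$. Applying (5) to the normalized sign vector on $J_0$ gives

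$$t\sqrt{|J_0|}\le cL\big(1+\sqrt{|J_0|/k}\big).$$

Hence $|J_0|\le k$ for large $c_0$. By (3), there is $J\in\mathcal T_k$ with $T\subset J\subset T(2t)$.

Put $m=\lfloor k/r\rfloor$. Remove a spanner from the rows of $M$, then a spanner of the remaining rows, and so on $m$ times. Let $I_0$ be the set of at most $k$ removed indices. Take $I=\{1,\dots,p\}$, and let $\Pi$ project onto the row space of $Z_{I_0J}$.

Let $x$ be a unit vector with at most $54\phi^4|S|$ nonzero entries. Represent $M^\top x_{I_0^c}$ through each of the $m$ spanners, and average the representations. This gives $z$ supported on $I_0$ with

$$
M^\top z=M^\top x_{I_0^c},\qquad\|z\|_1\le r\|x\|_1,\qquad\|z\|\le\sqrt{r/m}\,\|x\|_1 .
$$

Therefore $R^\top x=(\mathrm{Id}-\Pi)W_{IJ}^\top(x_{I_0^c}-z)$. Condition 2.2 applies to $z$, since $|I_0|\le k<|S|\le s$. By (5), the inequalities $|S|,|J|>k$, and Lemma 3.2,

$$
\|R^\top x\|\le cL\Big(\sqrt{|S|}+\sqrt{|J|}+\sqrt{|S||J|/k}\Big)\le cL\sqrt{|S||J|/k}\le\frac{cLF}{t\sqrt k}.
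$$

This is at most $F/\sqrt{2\phi}$ for large $c_0$, so the window is good. $\square$

## D Proof for orthogonal designs

Here $\Gamma=\mathrm{Id}$, the matrix $M$ is deterministic, and $W$ is standard Gaussian. Every statement also holds with rows and columns exchanged. For an ordering $\rho$ and $B\ge L^2$, put $\gamma_i(B)=\{\log_+(\rho(i)/B)\}^{1/2}$, so that $\gamma_i=\gamma_i(L^2)$ is the weight. Column weights are written $\gamma'_j$. We need five lemmas.

### D.1 Lemma D.1 and its proof

**Lemma D.1.** *With probability at least $1-cN^{-2}$, inequality (5) and the following hold.*

*(i) For all orderings induced by vectors in the column and row spaces of $M$, all $B\ge L^2$, and all $x,y$,*

$$
x^\top Wy\le c\Big\{\sqrt B\|x\|\|y\|+\|y\|\sum_i\gamma_i(B)|x_i|+\|x\|\sum_j\gamma'_j(B)|y_j|\Big\}. \tag{6}
$$

*(ii) For all $y$ with $\|y\|_1=1$, all real $\lambda$, and all $t\ge0$,*

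$$
\#\{i:|My|_i\ge\lambda-t\}\le ce^{2t^2}\{F(\lambda)+L\}^2. \tag{7}
$$

*Proof.* (i) A standard normal $\zeta$ satisfies $\mathbb E(|\zeta|-t)_+^2\le e^{-t^2/2}$. Also $\sum_ie^{-2\gamma_i(B)^2}\le2B$. Splitting each Gaussian coordinate at $2\gamma_i(B)$ shows that the set $\{\|x\|\le1,\ \sum_i\gamma_i(B)|x_i|\le l\}$ has width at most $2l+\sqrt{2B}$.

By the sign pattern count in Section B, there are at most $N^c$ pairs of orderings. Apply (4) with $t=cL$, and take a union bound over these pairs and over the integers $L^2\le B\le N$ and $l\le N^2$. Rounding and homogeneity give (6). For $B>N$, use $B=N$.

(ii) The function $\psi(x)=\mathbb E(x+\zeta)_+^2$ is convex and increasing. Let $\lambda'$ be an integer within $N+1$ of $\|M\|_\infty$. The variable $V_j=\|(|Z_{\cdot j}|-\lambda')_+\|$ is 1-Lipschitz in $W$, and taking $v=e_j$ shows that $V_j\le F(\lambda')$. Gaussian concentration gives, simultaneously for all these $O(N^2)$ pairs $(j,\lambda')$,

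$$
\sum_i\psi(|M_{ij}|-\lambda')\le\mathbb EV_j^2\le\{F(\lambda')+cL\}^2 .
$$

By Jensen's inequality, the same bound holds for $\sum_i\psi(|My|_i-\lambda')$. Take $\lambda'=\lceil\lambda\rceil$. Each index counted in (7) contributes at least $\psi(-t-1)\ge e^{-2t^2}/c$. This proves (7) when $\lambda$ is within $N$ of $\|M\|_\infty$.

For smaller $\lambda$ we have $F(\lambda)\ge N-cL$. For larger $\lambda$ the count vanishes unless $t\ge N$. In both cases (7) is trivial. $\square$

Lemmas D.3 and D.4 below are stated on this event.

### D.2 Lemma D.2 and its proof

**Lemma D.2.** *Let $\beta\ge1$ and $\Lambda\ge L$. Suppose $\chi:\mathbb R\to[0,\beta L]$ and $\lambda+\chi(\lambda)$ is nondecreasing. Then, for $\lambda\in[0,\Lambda]$ outside a set of measure at most $\delta\Lambda$,*

$$\chi(\lambda-t)\ge\chi(\lambda)-15\beta t/\delta\quad\text{for all }t>0 .$$

*Proof.* A violation requires $t<L$. It gives an interval $[\lambda-t,\lambda]\subset[-\Lambda,\Lambda]$ on which the nondecreasing function gains at least $15\beta t/\delta$. Its total gain on $[-\Lambda,\Lambda]$ is at most $3\beta\Lambda$. Disjoint intervals of this kind therefore have total length at most $\delta\Lambda/5$. Vitali's covering lemma completes the proof. $\square$

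### D.3 Lemma D.3 and its proof

From now on, order the rows by $M\nu$ and the columns by $M^\top\mu$. Put

$$g_i=(\lambda-|M\nu|_i)_+,\qquad \mathcal N(t)=\#\{i:g_i\le t\}.$$

The set $\{g_i\le t\}$ is an initial segment of the row ordering, so $\rho(i)\le\mathcal N(g_i)$. For any $d\ge0$, applying (7) at $\lambda+d$ gives

$$
\mathcal N(t)\le De^{4t^2},\qquad D=ce^{4d^2}\{F(\lambda+d)+L\}^2. \tag{8}
$$

**Lemma D.3.** *Suppose $\min(a,b)$ exceeds a sufficiently large constant depending on $r$. Then $\max(a,b)^2\le cD$. Moreover, for $t_1,t_2\ge0$, $I=S(t_1)$, $J=T(t_2)$ and $B\in[L^2,D]$,*

$$
\|W_{IJ}\|\le c\Big\{\sqrt B+\big(\sqrt{\log(D/B)}+t_1\big)\sqrt{|I|}+\big(\sqrt{\log(D/B)}+t_2\big)\sqrt{|J|}\Big\}. \tag{9}
$$

*Proof.* By (8), $\gamma_i(B)\le\sqrt{\log(D/B)}+2g_i$. For $i\in I$ we have $g_i\le t_1+|W\nu|_i$. Since $\nu$ is supported in $J$ and has norm $1/b$,

$$
\|\gamma_I(B)\|\le\big(\sqrt{\log(D/B)}+2t_1\big)\sqrt{|I|}+2\|W_{IJ}\|/b .
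$$

The same argument applies to the columns. By (6), $\|W_{IJ}\|\le c\{\sqrt B+\|\gamma_I(B)\|+\|\gamma'_J(B)\|\}$. For large $\min(a,b)$, the terms containing $\|W_{IJ}\|$ can be absorbed on the left. This gives (9).

Taking $t_1=t_2=0$ and $B=D$ gives $\|W_{ST}\|^2\le cD$. Hence

$$a^2\le|S|\le\mathcal N(1)+\sum_{i\in S}g_i^2\le e^4D+\|W_{ST}\|^2\le cD,$$

and likewise for $b$. $\square$

### D.4 Lemma D.4 and its proof

**Lemma D.4.** *Let $1\le\omega\le L$, $K\ge1$ and $0<\eta\le1$. Let $\tilde\gamma$ be the weights induced by $Zy$, where $y$ has at most $K$ nonzero entries. Suppose there is $\xi\ge0$ with $\|\xi\|\le cL$ and*

$$
\gamma_i+\tilde\gamma_i\le K(\omega+\xi_i)\quad\text{for all }i\in S. \tag{10}
$$

*If $k$ is large enough in terms of $(r,K,\eta)$, then some $J\in\mathcal T_k$ satisfies $T\subset J\subset T(2\eta\omega)$.*

*Proof.* Put $t=\eta\omega$, and apply Lemma A.2 with $m=\lceil(c_0L/t)^2\rceil$. By (10), the sum of $\tilde\gamma_i^2$ over $\operatorname{supp}w_0$ is at most $2K^2(m\omega^2+\|\xi\|^2)\le kL^2$. Also $m\le kL^2$. Thus $w=w_0+z$ is a row seed.

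For $\Delta=w-\mu$, we have $\|\Delta\|\le c/\sqrt m$ and

$$
\sum_i\gamma_i|\Delta_i|\le L\|z\|_1+K\big(2\omega+\|\xi\|\|w_0-\mu\|\big)\le cK\omega .
$$

Let $J_0=\{j:|W^\top\Delta|_j>t\}$. Apply (6), with $B=L^2$, to $\Delta$ and the normalized sign vector on $J_0$. This gives

$$t\sqrt{|J_0|}\le cL\sqrt{|J_0|/m}+cK\omega .$$

For large $c_0$ it follows that $|J_0|\le(cK/\eta)^2\le k$. Now apply (3). $\square$

### D.5 Lemma D.5 and its proof

**Lemma D.5.** *Set $\varepsilon=\bar N^{-23}$. With probability at least $1-cN^{-2}$, the following holds for all $\lambda\ge1$ outside a set of measure at most one. Step (III) maps any matrix within Frobenius distance $\varepsilon$ of a nonzero global minimizer $\widehat C$ to $\widehat C$.*

*Proof.* Put $N_1=N+\|M\|_\infty$ and $\epsilon_0=N_1^{-10}$. Call $\lambda$ *degenerate* if, for some global minimizer, an entry of $F|u|$ or $F|v|$ lies in $(0,\epsilon_0]$.

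Fix $\lambda\ge1$ and all rows of $Z$ except the $i$th. Write $F_z$ for the optimal value when that row equals $z$. Let $\mathcal D$ be the set of $z$ that cause degeneracy in coordinate $i$. Always $F_z\ge F_0$. For $z\in\mathcal D$ and $t>0$, the row version of (2) gives

$$
F_z^2\le F_0^2+\epsilon_0^2,\qquad F_{(1+t)z}^2\ge F_z^2+t^2\lambda^2 .
$$

Thus $z$ and $(1+t)z$ can both lie in $\mathcal D$ only if $t\le\epsilon_0$. The sets $(1+2\epsilon_0)^l\mathcal D$, for integers $0\le l<N_1^4$, are therefore disjoint.

By Pinsker's inequality, dilating the Gaussian row by a factor $1+t\le2$ changes its law by at most $ctN_1^2$ in total variation. Each of the disjoint sets thus has probability at least $\mathbb P(\mathcal D)-cN_1^{-4}$. It follows that $\mathbb P(\mathcal D)\le cN_1^{-4}$. Summing over rows and columns, the expected measure of degenerate levels in $[1,N_1]$ is at most $cN_1^{-2}$. By Markov's inequality, this measure is at most one with the stated probability. On the event (5), $F$ vanishes beyond $N_1$, and $N_1\le2\bar N$.

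At a nondegenerate level, the nonzero entries of $\widehat C$ exceed $\epsilon_0^2/F>2\varepsilon$ in magnitude. Hence step (III) finds $G=\operatorname{sgn}(\widehat C)$. The pair $(u_S,v_T)$ locally maximizes the bilinear form of $(Z-\lambda G)_{ST}$ on the unit spheres, so it is a top singular pair.

Suppose the top singular value were multiple. We could then move through top singular pairs from $(u,v)$ to $(-u,-v)$. These pairs remain globally optimal until a coordinate first vanishes, and just before that point they contradict nondegeneracy. So the best rank-one approximation is unique and equals $\widehat C_{ST}$. $\square$

### D.6 Proof of Theorem 2.1

Work on the events of Lemmas D.1 and D.5, and run Algorithm 1 with $\varepsilon=\bar N^{-23}$. We choose constants $\beta,K_0,K_1,K_2,A,k$, depending only on $(r,\delta)$, in that order. We will discard penalty levels of total measure at most $4\delta\Lambda$. Replacing $\delta$ by $\delta/4$ then gives the theorem.

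First discard the levels with $\lambda\le1$ or $0<F\le1$, and the exceptional levels of Lemma D.5. Together they have measure at most $3\le\delta L$. By Lemmas 3.1 and D.5, it remains to find a good window when $F>1$. Since $M$ has rank at most $r$, it suffices to find $I\in\mathcal S_k$ and $J\in\mathcal T_k$ with

$$
S\subset I,\qquad T\subset J,\qquad\|W_{IJ}\|\le F/2, \tag{11}
$$

and to take for $\Pi$ the projector onto the top $r$ right singular vectors.

Let $h=F/|F'|$ where $F>0$, and $h=\infty$ elsewhere. The quantity $\lambda+h(\lambda)$ is the zero of the tangent to $F$ at $\lambda$, so it is nondecreasing by convexity. Put $H=\beta L$ and $K_0=15\beta/\delta$. Apply Lemma D.2 to $\min(h,H)$, and discard its exceptional set.

Write $h_*=\min\{h(\lambda),H\}$ and $t=h_*/(6K_0)$. Then $h\ge h_*/2$ on $[\lambda-3t,\lambda]$, so $F(\lambda-3t)\le Fe^{1/K_0}$. Lemma A.1 and its row version yield

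$$
|T(2t)|\le\frac{144K_0F^2}{h_*^2a^2},\qquad|S(2t)|\le\frac{144K_0F^2}{h_*^2b^2}. \tag{12}
$$

**Case 1: $h\ge H$.** Here $t=\delta L/90$. By (5) and (12), the norm of $W$ on $S(2t)\times T(2t)$ is at most $cF/\sqrt{\beta\delta}$. Fix $\beta$ so that this is at most $F/2$. Condition (10) holds with $\omega=L$, $\xi=0$, $y=0$ and $K=2$. Lemma D.4 with $\eta=\delta/90$, applied on both sides, gives (11).

**Case 2: $h<H$ and $\min(a,b)\le A$.** Since $F=hab$, (12) gives $\min(|S|,|T|)\le144K_0A^2\le k$. As in Section C.2, some window containing the support has $R=0$.

**Case 3: $h<H$ and $\min(a,b)>A$.** Let $c_0$ be the constant fixed in Step 2 below. The levels with $0<F<c_0L$ and $|F'|>A^2$ have measure at most $c_0L/A^2\le\delta L$. We discard them, so that $F\ge c_0L$. Put

$$\omega_a=\sqrt{\log a},\qquad\omega_b=\sqrt{\log b},\qquad\omega=\min(\omega_a,\omega_b)\ge1 .$$

*Step 1: growth of $F$ to the left of $\lambda$.* Let $f=\log\min\{F+L,N^3\}$. Since $F(\lambda)\le HN$ and $|F'|\le N$, the cap is inactive on $[\lambda-N,\infty)$. We claim that

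$$
\sqrt{f(\lambda)-f(\lambda+d)}\le c_1(\omega+d)\quad\text{for all }d\ge0. \tag{13}
$$

For $d\le h/2$, convexity gives $F(\lambda+d)\ge F/2$. For $d>h/2$, Lemma D.3 gives

$$F=hab\le cd\,e^{\omega^2+2d^2}\{F(\lambda+d)+L\}.$$

Both imply (13).

To convert this bound on the right of $\lambda$ into one on the left, define for all real $x$

$$
\Psi(x)=\max_{d\ge0}\Big\{\frac{\sqrt{f(x)-f(x+d)}}{2c_1}-d\Big\}\in[0,L].
$$

Replacing $d$ by $d+t$ shows that $\Psi(x-t)\ge\Psi(x)-t$. So Lemma D.2 applies to $L-\Psi$. After discarding its exceptional set, we have $\Psi(\lambda-t)\le\Psi(\lambda)+15t/\delta$ for all $t>0$.

Let $d$ attain the maximum at $\lambda$, and put $V=\sqrt{f(\lambda)-f(\lambda+d)}$. Since $\Psi(\lambda)\ge0$, we have $V\ge2c_1d$. Then (13) gives $V\le2c_1\omega$. Using $d+t$ in the definition of $\Psi(\lambda-t)$, we obtain

$$
\sqrt{f(\lambda-t)-f(\lambda)+V^2}\le V+32c_1t/\delta .
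$$

Squaring, and using $F\ge L$, gives a constant $K_1\ge1$, independent of $A$, such that

$$
F(\lambda-t)\le2F\exp\{K_1t(t+\omega)\},\qquad0\le t\le N. \tag{14}
$$

*Step 2: noise near the support.* Put $\eta=1/(24K_1)$, $t_a=\eta\omega_a$ and $t_b=\eta\omega_b$. By (14), $F(\lambda-3t_a)^2\le4aF^2$, and similarly for $b$. Lemma A.1 then gives

$$
|T(2t_a)|\le\frac{4F^2}{t_a^2\,a},\qquad|S(2t_b)|\le\frac{4F^2}{t_b^2\,b}.
$$

Apply (9) with $d=0$ and $B=F^2/c_0^2\ge L^2$. Here $c_0$ is fixed so that the first term on the right of (9) is at most $F/4$. Since $D/B\le c$, the norm of $W$ on $S(2t_b)\times T(2t_a)$ is at most

$$F/4+\frac{cF}{\eta\sqrt A}\le F/2$$

for large $A$. By Lemma D.4 and symmetry, (11) will follow once we verify (10) with $\omega_a$ in place of $\omega$.

*Step 3: weights induced by the signal.* Let $0\le t\le L$ and $U=\{i:g_i\le t\}$. With $B=\max(|U|,L^2)$, the weights $\gamma_i(B)$ vanish on $U$. Hence (6) gives $\|(W\nu)_U\|\le c\sqrt{|U|}/b+cL$. The row version of (2) gives

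$$F(\lambda-t-1)/b\ge\sqrt{|U|}-\|(W\nu)_U\| .$$

Thus $\sqrt{\mathcal N(t)}\le2F(\lambda-t-1)/b+cL$. Now use (14) and $F/b=ha\le\beta La$. There is $K_2\ge1$, independent of $A$, such that

$$
\mathcal N(t)\le L^2\exp\{K_2^2(\omega_a+t)^2\}\quad\text{for all }t\ge0. \tag{15}
$$

For $t>L$ this is trivial, since $\mathcal N(t)\le N$. In particular, $\gamma_i\le K_2(\omega_a+g_i)$.

*Step 4: weights induced by the data.* For any $y$, apply (6) with $B=L^2$ to $x=\operatorname{sgn}(Wy)(|Wy|-c\|y\|\gamma)_+$, where $c$ is the constant in (6). This gives

$$
\big\|(|Wy|-c\|y\|\gamma)_+\big\|\le2cL\|y\|_1. \tag{16}
$$

Apply the column version of Lemma A.2 to $\nu$, with a constant $m$. For large $A$, it gives a vector $y$ with a bounded number of nonzero entries such that $My=M\nu$, $\|y\|_1\le r+2$, and both $\|y\|$ and $\|\nu\|$ are at most $1/(2cK_2)$. By (15) and (16), there is $\xi\ge0$ with $\|\xi\|=O(L)$, the constant depending only on $r$, such that

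$$
\max\{|W\nu|_i,|Wy|_i\}\le\tfrac12(\omega_a+g_i)+\xi_i\quad\text{for all }i. \tag{17}
$$

For $i\in S$ we have $g_i\le|W\nu|_i$. Hence $g_i\le\omega_a+2\xi_i$, and so $\gamma_i\le2K_2(\omega_a+\xi_i)$.

Suppose $l$ comes no later than $i\in S$ in the ordering by $Zy=M\nu+Wy$. Then $g_l-|Wy|_l\le g_i+|Wy|_i$. By (17),

$$g_l\le3g_i+2\omega_a+2\xi_i+2\xi_l\le5\omega_a+8\xi_i+2\xi_l .$$

At most $cL^2$ indices $l$ have $\xi_l>1$. The position of $i$ in this ordering is therefore at most $cL^2+\mathcal N(5\omega_a+8\xi_i+2)$. By (15), $\tilde\gamma_i\le cK_2(\omega_a+\xi_i)$. This proves (10) and completes Case 3.

In all three cases a good window exists with $k$ depending only on $(r,\delta)$. Lemma 3.1 bounds the running time by $\bar N^\kappa$. $\square$

## E Proof of Proposition 2.3

We reduce from MAX-CUT. Take a simple graph with a large number $m$ of vertices and maximum cut size $k^*\le m^2$. Map $x=(x_0,\dots,x_m)$ linearly to the vector $\Theta x\in\mathbb R^p$ with these coordinates:

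- $2m^2x_0$;
- $(x_i-x_j)/2$ for each edge $ij$;
- $m^{21}$ copies of each of $m^{-13}(x_0\pm x_i)/2$, for each vertex $i$.

Scale a nonzero $x$ so that $\sum_{i\ge1}\max(|x_0|,|x_i|)=m$, and write $|x_0|=1-t$ with $t\in[0,1]$. Then $|x_i|\le1+mt$ and $\|\Theta x\|_1=m^9+O(m^3)$. A convex function on a cube is maximized at a vertex, so

$$
\|\Theta x\|^2\le4m^4(1-t)^2+k^*(1+mt)^2+O(m^{-2})\le4m^4+k^*+O(m^{-2}).
$$

A maximum cut with $x_0=1$ attains at least $4m^4+k^*$. Let $\tau^*\le p$ be the minimum of $\|z\|_1^2$ over unit vectors $z$ in the range of $\Theta$. It follows that

$$
m^{18}/\tau^*=4m^4+k^*+O(m^{-2}). \tag{18}
$$

Let $P$ be the orthogonal projector onto this range. It is rational and computable in polynomial time. Set $Z=p^6P$. For $\lambda\in(0,p]$, every global minimizer satisfies

$$p^6u^\top Pv-\lambda ab\ge p^6-\lambda\tau^*.$$

Hence $F\ge p^6-p^2$, $ab\le\tau^*$ and $u^\top Pv\ge1-p^{-4}$. Both $u$ and $v$ are then within $\sqrt2\,p^{-2}$ of $Pv/\|Pv\|$, which gives $ab\ge\tau^*-3/p$.

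Consequently, any $C$ within Frobenius distance one of $Fuv^\top$ has $\|C\|_1/\|C\|_F=\tau^*+O(1/p)$. Since $p\ge m^{22}$, equation (18) determines $k^*$. $\square$
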